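# Temporal Bin Packing with Single-Batch Placement Groups of Identical Items: Online and Quasi-Polynomial Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Temporal Bin Packing Problem with cluster placement constraints in the case where all items have the same weight and every placement group arrives in a single batch, so that a group can only shrink. The goal is to minimize the number of racks, each of which holds $C$ items. When deletion times are not known in advance, we show that the best competitive ratio is $\Theta(\log C)$, for deterministic and randomized algorithms alike. In the offline problem, where $C$ is a part of the input and the items are listed one by one, we prove a lower bound of $\Omega(\log\log C)$ on the performance ratio of quasi-polynomial-time algorithms, unless all of NP is solvable in quasi-polynomial time. A quasi-polynomial-time algorithm attains this bound up to a constant factor.

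**Keywords:** Temporal Bin Packing · Placement groups · Online algorithms · Lower bounds · Inapproximability.

## 1 Introduction

In the Temporal Bin Packing Problem (TBPP) [8], an item uses the capacity of its bin during a given time interval only. The problem models the placement of virtual machines (VMs) on servers. Borisovsky, Eremeev, Panin and Sakhno [5] extended it by racks of bins and by *placement groups* with the *cluster* constraint, under which coexisting items of a group have to share a rack. They showed that with arbitrary weights even feasibility is NP-hard, and that optimization remains NP-hard for one item type. They also asked for special cases that admit constant-factor approximation.

The reductions in [5] use either many item types or groups that receive new items again and again. The natural candidate for an easy case is therefore the one where *all items are identical and each group arrives in one batch*. Amazon EC2, for example, advises its users to launch a cluster placement group by one request and with one VM type [1]. If, in addition, the items of each group are deleted together, a group is just an item of the ordinary TBPP, and First Fit has a constant competitive ratio [7]. The only new feature of our case is that a group may release its capacity gradually.

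The purpose of this paper is to show that this feature alone rules out a constant ratio, and to determine by how much. Let a rack hold $C$ items, and let QP be the class of problems solvable in deterministic quasi-polynomial time. We obtain the following bounds for minimizing the number of racks.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Online, unknown deletion times | $\Omega(\log C)$, even with randomization | $O(\log C)$ |
| Offline, quasi-polynomial time, items listed one by one | $\Omega(\log\log C)$ unless NP $\subseteq$ QP | $O(\log\log C)$ |
| Offline, polynomial time, item multiplicities in binary | $(\log C)^{1-\varepsilon}$ unless P = NP | $O(\log C)$ |

The first two rows are the main results. The hard instances contain groups that nearly fill a rack. This is necessary, since the ratio becomes constant when group sizes are at most a fixed fraction of $C$ smaller than one. To our knowledge, no lower bound growing with $C$ was known for this case.

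The closest lower bounds concern Vector Bin Packing. Chekuri and Khanna [6] reduced graph coloring to it. Sandeep [15] proved $\Omega(\log d)$ hardness in fixed dimension $d$ by embedding bounded set cover instances with small intersections, which go back to [11]. Such reductions use coordinates that vary independently, whereas the demand of a single-batch group is monotone in time. Our offline bound follows the general plan of [15], but it needs a different embedding (Lemma 3). Other borrowed techniques are credited where they are used.

Section 2 states the problem and analyzes a variant of First Fit. Section 3 contains the lower bounds and the matching algorithms. Section 4 lists the remaining questions.

## 2 Problem Statement and Basic Properties

### 2.1 Minimizing the Number of Racks

There are $I$ items, divided into groups $1,\dots,G$. An item without placement constraints is regarded as a group of its own. Group $g$ has $n_g\le C$ items, all of which arrive at time $s_g$, where $s_1\le\dots\le s_G$. An item $i$ of this group exists during a nonempty interval $[s_g,f_i)$ and cannot be moved. The cluster constraint thus puts the whole group on one rack.

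A rack has $C$ bins, and a bin holds one item at a time. When racks are counted, this covers every instance with one item type, since a bin holding several items can be viewed as several bins.

A set of groups is *feasible* if at most $C$ of its items exist at any moment. Such a set fits on one rack: each arriving item takes the first free bin.

> **Single-Batch problem (SB).**
> **Input:** The capacity $C$ and the list of items with their groups and time intervals.
> **Goal:** Partition the groups into the minimum number $\mathrm{OPT}$ of feasible sets.

An *online* algorithm assigns the groups to racks in the order $1,\dots,G$. When it places a group, it knows the size of this group and the past arrivals and deletions, but nothing about the future. Its cost is the number of racks it ever uses. It is *$\rho$-competitive* if its expected cost on every instance is at most $\rho\cdot\mathrm{OPT}+a$, where $a$ may depend on $C$.

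Quasi-polynomial time means time $2^{(\log I)^{O(1)}}$. The symbol $\log$ denotes the binary logarithm.

### 2.2 Thresholds and Scripts

The *threshold* of group $g$ is $c_g=C-n_g+1$. The *residual* $d_h(t)$ of group $h$ is the number of its items with $f_i>t$. It is nonincreasing in $t$. For a set $S$ of groups, put
$$L(S,g)=\sum_{h\in S,\ h<g}d_h(s_g).$$
The load of a rack grows only at arrivals, so
$$S\text{ is feasible}\iff L(S,g)<c_g\ \text{ for all }g\in S. \tag{1}$$

**Definition 1.** *A script of height $X$ is a sequence of groups $1,\dots,G$ with integer thresholds $c_g\in[1,X]$ and integer residuals $d_h(g)\in[0,X]$, $h<g$, that are nonincreasing in $g$.*

For any $C\ge2X$, a script defines an instance of SB. Group $h$ arrives at time $h$ with $C-c_h+1>C/2\ge X$ items. Exactly $d_h(g)$ of them remain at time $g>h$, and none remains at time $G+1$. By (1), the feasible sets do not depend on $C$. All our hard instances are given as scripts.

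### 2.3 First Fit by Levels

The *level* of $g$ is $\ell(g)=\lfloor\log c_g\rfloor$. Let $\kappa\le\log C+1$ be the number of distinct levels in the instance. The online algorithm *Level First Fit* keeps a separate list of racks for each level. It puts each group on the first rack of its list where the group fits.

Let $b_{hg}=\min\{1,\ d_h(s_g)/2^{\ell(g)}\}$ if $h<g$ and $\ell(h)=\ell(g)$, and let $b_{hg}=0$ otherwise. Put $Y(S,g)=\sum_{h\in S}b_{hg}$.

**Lemma 1.** *(a) If $S$ is feasible, then $Y(S,g)<3$ for every group $g$.*

*(b) Applied to any set $S$, Level First Fit uses at most $\kappa\,(1+\max_g\lfloor Y(S,g)\rfloor)$ racks.*

*Proof.* (a) Let $h$ be the last group of $S$ that precedes $g$ and has level $\ell=\ell(g)$. If there is none, then $Y(S,g)=0$. Group $h$ contributes at most 1. Since residuals do not increase, the other groups contribute at most $L(S,h)/2^\ell<c_h/2^\ell<2$.

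(b) Suppose that $g$ is put on the $r$-th rack of its list. Each of the previous $r-1$ racks has load at least $c_g\ge2^{\ell(g)}$, so its groups contribute at least 1 to $Y(S,g)$. Hence $r-1\le Y(S,g)$. □

## 3 Lower Bounds and Matching Algorithms

### 3.1 The Online Case

As in lower bounds for online coloring [9], the adversary collects groups that the algorithm has spread widely but that share few racks in a hidden solution. The remains of these groups block the racks of the algorithm, and the whole construction is then played once more. This almost doubles the online cost, while the height of the script is roughly squared.

**Theorem 1.** *Level First Fit uses at most $3\kappa\cdot\mathrm{OPT}\le3(\log C+1)\,\mathrm{OPT}$ racks. For $C\ge2^{13}$, no deterministic or randomized online algorithm for SB is $\frac{\log C}{104}$-competitive.*

*Proof.* By Lemma 1(a), $Y(\{1,\dots,G\},g)<3\,\mathrm{OPT}$ for every $g$. The upper bound now follows from Lemma 1(b).

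For the lower bound, let $m$ be the largest integer with $13\cdot2^m\le\log C$, and let $k$ be any positive multiple of $2^m$. Define
$$k_i=(2-2^{-i})k,\quad M_i=\tfrac12(2^i+1)k,\quad \nu_i=2^{i^2+3i},\quad X_0=1,\quad X_{i+1}=2\nu_{i+1}X_i^2 .$$
For $i=0,\dots,m$ we construct a finite distribution $\mathcal D_i$ on scripts of height $X_i$, all of the same length, with two properties.

- **(A)** Each script comes with a hidden partition into $k_i$ feasible classes of at most $\nu_i$ groups each.
- **(B)** Every deterministic online algorithm that packs these scripts feasibly uses at least $M_i$ racks in expectation.

The distribution $\mathcal D_0$ consists of one script with $k$ groups, in which all thresholds and residuals equal 1. No two groups can share a rack, so (A) and (B) hold.

*Construction of $\mathcal D_{i+1}$.* Write
$$X=X_i,\qquad \lambda=\nu_{i+1}X,\qquad J=4^{i+2}-1,\qquad r=k/2^{i+1}.$$
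Then $\nu_{i+1}=(J+1)\nu_i$ and $k_{i+1}=k_i+r$. Draw $J+1$ independent scripts from $\mathcal D_i$, called *runs*, and play them one after another. The last run is unchanged. Each of the first $J$ runs is modified as follows.

1. Within the run, every threshold $c$ becomes $\lambda c$ and every residual $d$ becomes $\lambda d+X$.
2. A uniformly random set of $r$ of its $k_i$ hidden classes is *marked*. At all arrivals after the run, a group of a marked class has residual $X$, and any other group of the run has residual 0.

Residuals remain nonincreasing, and the height is at most $\lambda X+X\le X_{i+1}$.

*Property (A).* Take $r$ reserved racks and $k_i$ ordinary racks. In each run, put different classes on different racks, with the marked classes on the reserved racks and all other classes on ordinary racks. Every rack receives at most $\nu_{i+1}$ groups.

Consider a group of one of the first $J$ runs, with original threshold $c$. By (1), the original residuals of the earlier groups of its class sum to at most $c-1$. The load it meets on its rack is therefore at most
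$$\lambda(c-1)+X(\nu_{i+1}-1)<\lambda c,$$
so the group fits. The ordinary racks are empty when the last run starts, so this run fits as well.

*Property (B).* Fix a deterministic algorithm. Let $A_j$ be the set of racks it uses for run $j$. Let $H_j$ be the set of racks that received a marked group in runs $1,\dots,j$, with $H_0=\emptyset$.

Condition on the runs before run $j$ and on their marks. The information available during run $j$ is then determined by the revealed part of the original script of this run. Moreover, a feasible set of a modified run is feasible in the original script, because $\sum(\lambda d+X)<\lambda c$ implies $\sum d<c$. So on run $j$ the algorithm acts as an online algorithm for $\mathcal D_i$, and $\mathbb E|A_j|\ge M_i$.

The decisions in run $j\le J$ do not depend on the marks of this run. Hence each rack of $A_j\setminus H_{j-1}$ enters $H_j$ with probability at least $p=r/k_i>2^{-i-2}$. It follows that
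$$\mathbb E|H_j|\ge\mathbb E|H_{j-1}|+p\,\bigl(M_i-\mathbb E|H_{j-1}|\bigr).$$
By induction on $j$,
$$M_i-\mathbb E|H_J|\le(1-p)^JM_i\le\frac{M_i}{1+pJ}\le\frac{M_i}{p(J+1)}\le\frac{M_i}{2^{i+2}}\le\frac k2 .$$
Throughout the last run, every rack of $H_J$ has load at least $X$, while all thresholds are at most $X$. Thus $A_{J+1}$ is disjoint from $H_J$. The expected cost is at least $2M_i-k/2=M_{i+1}$, which proves (B).

*Conclusion.* We have
$$\log X_m=2^m\sum_{j=1}^m\frac{j^2+3j+1}{2^j}<13\cdot2^m .$$
Both sides are integers, so $2X_m\le C$, and the scripts of $\mathcal D_m$ are instances with capacity $C$. All of them have $\mathrm{OPT}<2k$. By (B) and averaging, any randomized algorithm has expected cost greater than $2^{m-1}k$ on one of them. Since $k$ is arbitrarily large, its competitive ratio is at least $2^{m-2}>(\log C)/104$. □

### 3.2 Inapproximability in the Offline Case

Although residuals are monotone, a group can conflict with later groups selectively, provided that their thresholds decrease quickly enough.

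**Lemma 2.** *Let each of the groups $1,\dots,G$ have a slot $\sigma(g)\in\{1,\dots,Q\}$ and a set $P(g)$ of permitted slots, where $\sigma(1)\le\dots\le\sigma(G)$. In time polynomial in $G$ and $Q$, one can construct a script of height $Q^Q$ in which a set is feasible if and only if any two of its members $h<g$ satisfy*
$$\sigma(g)\ne\sigma(h)\quad\text{and}\quad\sigma(g)\in P(h). \tag{2}$$

*Proof.* Put $c_g=Q^{Q-\sigma(g)+1}$. For $h<g$, let $d_h(g)=c_g/Q$ if (2) holds, and $d_h(g)=c_g$ otherwise. For fixed $h$, this value depends only on $\sigma(g)$. It is at least $Q^{Q-j}$ in slot $j$ and at most $Q^{Q-j}$ in all later slots, so it is nonincreasing.

A pair violating (2) violates (1). If all pairs of $S$ satisfy (2), then $|S|\le Q$, and $L(S,g)\le(Q-1)c_g/Q<c_g$ for every $g\in S$. □

**Corollary 1.** *Suppose that the input gives, in binary, the number of items of each group with each deletion time. Then for any $\varepsilon>0$, SB has no polynomial-time $(\log C)^{1-\varepsilon}$-approximation algorithm, unless P = NP.*

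*Proof.* Given a graph on $N$ vertices, give each vertex a group and a slot of its own, and permit it the slots of its non-neighbors. With $C=2N^N$, OPT equals the chromatic number, and $(\log C)^{1-\varepsilon}\le N^{1-\varepsilon/2}$ for large $N$. Approximating the chromatic number within $N^{1-\varepsilon/2}$ is NP-hard [17]. □

This instance has exponentially many items, so it gives no hardness for the explicit encoding used in [5]. There we can afford only polylogarithmically many slots, and many vertices must share each slot. The next lemma shows that, for graphs of small degree, this sharing changes the optimum of the following problem by a factor of at most two.

> **Clique Partition problem.**
> **Input:** A graph $\Gamma$ with vertices $1,\dots,N$.
> **Goal:** Partition the vertices into the minimum number $\theta(\Gamma)$ of cliques.

Let $\Gamma[v]$ denote the set consisting of $v$ and its neighbors.

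**Lemma 3.** *Let $N,D\ge2$ and $|\Gamma[v]|\le D$ for all $v$. In time polynomial in $N$ and $D$, one can construct a script of height $Q^Q$, where $Q=(D\log N)^{O(1)}$, such that*
$$\theta(\Gamma)/2\le\mathrm{OPT}\le\theta(\Gamma).$$

*Proof.* Find greedily a proper coloring $\chi$ of $\Gamma$ with $D$ colors. Let $T=2D^5\lceil\log N\rceil$, and let $p_1,\dots,p_T$ be the first $T$ primes. The slots are the triples $(j,a,z)$ with $1\le j\le T$, $1\le a\le D$ and $0\le z<p_j$, in lexicographic order. Their number is $Q\le TDp_T=(D\log N)^{O(1)}$.

For each vertex $v$ and each *phase* $j\le T$, create a group $(v,j)$ with
$$\sigma(v,j)=(j,\ \chi(v),\ v\bmod p_j),\qquad P(v,j)=\{\sigma(u,j'):\ u\in\Gamma[v],\ 1\le j'\le T\}.$$
Sort the groups by slots and apply Lemma 2. Note that every group permits its own slot.

The vertices of a clique have distinct colors. Hence all their groups have distinct slots and satisfy (2). This gives $\mathrm{OPT}\le\theta(\Gamma)$.

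Conversely, let $S$ be a nonempty feasible set, and let $x$ be the vertex of its first group. The slots of $S$ are distinct and are permitted by this group. So $S$ has at most $D$ groups in each phase.

Let $Z$ be the set of vertices at distance at most two from $x$. Then $|Z|\le D^2$. If some group of $S$ has its vertex outside $Z$, let $y$ be the vertex of the first such group and put $Z'=Z\cup\Gamma[y]$. Otherwise put $Z'=Z$.

Call phase $j$ *good* for $S$ if the vertices of $Z'$ are pairwise incongruent modulo $p_j$, and *bad* otherwise. There are fewer than $2D^4$ pairs in $Z'$, and the difference of each pair has at most $\log N$ prime divisors. So at most $T/D$ phases are bad.

We claim that the vertices of the groups of $S$ in a good phase $j$ form a clique. All congruences below are modulo $p_j$.

Let $(v,j)\in S$. Its slot is permitted by the first group, so $v\equiv u$ for some $u\in\Gamma[x]$. Suppose that $v\notin Z$. Then $y$ exists, and the group defining $y$ is not later than $(v,j)$. Hence also $v\equiv u'$ for some $u'\in\Gamma[y]$. As the phase is good, $u=u'$. This puts $y$ in $Z$, a contradiction. Thus $v\in Z$, and goodness gives $v=u\in\Gamma[x]$.

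Now let $(v',j)$ be a later group of $S$ in the same phase. Then $v'\equiv u''$ for some $u''\in\Gamma[v]\subseteq Z$. Since $v'\in Z$ as well, $v'=u''$ is adjacent to $v$. This proves the claim.

Finally, take an optimal solution. By averaging, some phase is bad for at most $\mathrm{OPT}/D$ of its racks. Every vertex has exactly one group in this phase. The racks for which the phase is good give at most OPT cliques. The other racks contain at most $D\cdot\mathrm{OPT}/D$ groups of this phase, and we take their vertices as one-vertex cliques. Hence $\theta(\Gamma)\le2\,\mathrm{OPT}$. □

It remains to obtain hard graphs of polylogarithmic degree. We start from bounded instances of Set Cover.

> **$B$-Bounded Set Cover problem** ($B\ge2$).
> **Input:** A set $U$ and an indexed family of its subsets of size at most $B$, such that each element lies in at least one and at most $B$ of them.
> **Goal:** Cover $U$ by the minimum number $\tau$ of these subsets.

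The next reduction takes many copies of each set, in such a way that any two copies have a small intersection. Small intersections play a similar role in [11, 15].

**Lemma 4.** *Let $q=2B^3$. A $B$-bounded instance can be transformed, in time $2^{B^{O(1)}}|U|^{O(1)}$, into a graph $\Gamma$ with $|U|B^{O(1)}$ vertices and maximum degree $B^{O(1)}$, such that $q\tau/2\le\theta(\Gamma)\le q\tau$.*

*Proof.* Let $M=Bq^5$. Choose vectors $y^1,\dots,y^M\in\{1,\dots,q\}^B$ such that, for all $A_1,\dots,A_B\subseteq\{1,\dots,q\}$,
$$\Bigl|\tfrac1M\,\bigl|\{j:\ y^j\in A_1\times\dots\times A_B\}\bigr|-\prod_{l=1}^B\frac{|A_l|}{q}\Bigr|\le q^{-2}. \tag{3}$$
By Hoeffding's inequality and the union bound, independent uniform vectors fail with probability at most $2^{qB}\cdot2e^{-2qB}<1$. So suitable vectors exist, and exhaustive search finds them in time $2^{B^{O(1)}}$.

The vertices of $\Gamma$ are the pairs $(e,j)$ with $e\in U$ and $1\le j\le M$. If $F_1,\dots,F_f$ are the sets containing $e$, then $(e,j)$ carries the *tags* $(F_1,y^j_1),\dots,(F_f,y^j_f)$. Two vertices are adjacent if they share a tag. A tag is carried by at most $BM$ vertices, so $|\Gamma[v]|\le B^2M$. The $q\tau$ tags of an optimal cover define cliques containing all vertices, and therefore $\theta(\Gamma)\le q\tau$.

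Call a clique *central* if all its vertices share a tag. We first bound the size of any other clique. Two different tags of the same set never occur together. By (3), two tags of different sets occur together on at most $2BM/q^2$ vertices.

In a non-central clique, fix a vertex $v$. For each tag $\alpha$ of $v$, fix a vertex $v_\alpha$ of the clique that lacks $\alpha$. Every vertex of the clique carries some tag $\alpha$ of $v$ together with some tag of $v_\alpha$. There are at most $B^2$ such pairs of tags, so the clique has at most $2B^3M/q^2=M/q$ vertices.

Consider an optimal partition, with $\theta_1$ central and $\theta_2$ non-central cliques. Select one common tag in each central clique. Let $x_F$ be the fraction of the $q$ tags of $F$ that are selected, so that $\sum_Fx_F\le\theta_1/q$. A vertex without selected tags lies in a non-central clique. Counting these vertices by (3) gives
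$$M\sum_{e\in U}\Bigl(\prod_{F\ni e}(1-x_F)-q^{-2}\Bigr)\le\theta_2M/q .$$
Take each set $F$ independently with probability $x_F$, and add one set for each element left uncovered. The expected size of this cover is at least $\tau$, so
$$\tau\le\sum_Fx_F+\sum_{e\in U}\prod_{F\ni e}(1-x_F)\le\frac{\theta(\Gamma)}q+\frac{|U|}{q^2}.$$
Since $|U|\le B\tau$, the last term is at most $\tau/2$. □

The next lemma is the reduction of Lund and Yannakakis [12], with small gadgets as in [16]. We include the proof because we need a growing $B$.

It relies on the following form of the PCP and parallel repetition theorems [2, 14] (see also [15, Theorem 2.7]). Given a 3-CNF formula of length $m$ and $\varepsilon\in(0,1/2)$, one can construct in time $m^{O(\log(1/\varepsilon))}$ a biregular bipartite graph, label sets $\Sigma_1,\Sigma_2$ for its two sides, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for every edge $e$. The degrees and the sizes of the label sets are $(1/\varepsilon)^{O(1)}$. A labeling *satisfies* $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most an $\varepsilon$ fraction of them.

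**Lemma 5.** *Let $m$ be large and $\gamma=\lceil\log\log m\rceil$. From a 3-CNF formula of length $m$ one can construct, in time $2^{O(\log^2m)}$, a number $\tau_0$ and a $B$-bounded instance with $B=(\log m)^{O(1)}$. If the formula is satisfiable, then $\tau\le\tau_0$. Otherwise $\tau>\gamma\tau_0$.*

*Proof.* Apply the statement above with $\varepsilon=1/(9\gamma^2)$. Replace each vertex by as many copies as its degree, and each edge by all edges between the corresponding copies, with the same map. The resulting graph $(V,E)$ is regular of degree $\gamma^{O(1)}$. The best fraction of satisfied edges is unchanged, as one sees by choosing a random copy of each vertex.

Take $\mathcal X\subseteq\{0,1\}^{\Sigma_2}$ such that every assignment of bits to at most $4\gamma$ coordinates is matched by a vector of $\mathcal X$. There are at most $(2|\Sigma_2|+1)^{4\gamma}$ such assignments, and a random vector matches each with probability at least $2^{-4\gamma}$. Greedy selection therefore gives $|\mathcal X|=2^{O(\gamma)}$ in time $2^{\gamma^{O(1)}}$.

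Put $U=E\times\mathcal X$ and $\tau_0=|V|$. For left vertices $u$, right vertices $v$ and labels $a\in\Sigma_1$, $b\in\Sigma_2$, define
$$F_{u,a}=\{(e,x):\ u\in e,\ x_{\pi_e(a)}=1\},\qquad F_{v,b}=\{(e,x):\ v\in e,\ x_b=0\}.$$
This instance is $B$-bounded with $B=2^{O(\gamma)}$. A labeling that satisfies all edges gives a cover of size $\tau_0$.

Conversely, take a cover of size at most $\gamma\tau_0$, and let $\Lambda_v$ be the set of labels it uses at $v$. By regularity and Markov's inequality, at least half of the edges $e=uv$ have $|\Lambda_u|+|\Lambda_v|\le4\gamma$. For such an edge, $\pi_e(\Lambda_u)$ meets $\Lambda_v$. Otherwise some $x\in\mathcal X$ would be 0 on the first set and 1 on the second, and $(e,x)$ would be uncovered.

Choose a uniform label from each nonempty $\Lambda_v$, and label the other vertices arbitrarily. Each of the above edges is satisfied with probability at least $1/(4\gamma^2)$. So some labeling satisfies a fraction of at least $1/(8\gamma^2)>\varepsilon$ of all edges, and the formula is satisfiable. □

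**Theorem 2.** *There is a constant $\beta>0$ with the following property. Unless NP $\subseteq$ QP, no quasi-polynomial-time algorithm for SB has performance ratio $\beta\log\log C$ on all instances with sufficiently large $C$.*

*Proof.* Apply Lemmas 5, 4 and 3, in this order, to a formula of length $m$. The numbers $B$, $D$, $\log N$ and $Q$ are all $(\log m)^{O(1)}$. Put $C=2Q^Q$. The resulting instance has $2^{(\log m)^{O(1)}}$ items and can be written down in quasi-polynomial time. Also, $C$ grows with $m$, and $\log\log C\le a\gamma$ for an absolute constant $a$.

We have $q\tau/4\le\mathrm{OPT}\le q\tau$. With $\beta=1/(4a)$, the algorithm has ratio at most $\gamma/4$. For a satisfiable formula it returns at most $\gamma q\tau_0/4$ racks. For an unsatisfiable one, $\mathrm{OPT}>\gamma q\tau_0/4$. This decides satisfiability in time $2^{(\log m)^{O(1)}}$. □

### 3.3 A Matching Quasi-Polynomial-Time Algorithm

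The algorithm follows the scheme of Bansal, Caprara and Sviridenko [3]. A covering procedure packs most of the groups, and a simple algorithm, here Level First Fit, packs the rest. To optimize over the contents of one rack, we approximate its load by step functions, as in [4], and maintain them by the merging technique that goes back to [13]. Splitting an overloaded rack in two is analogous to signal strengthening in wireless scheduling [10].

We assume that $G\ge2$ and $C<I$, since otherwise one rack suffices.

**Lemma 6.** *There is a family of sets of groups, called admissible, with the following properties.*

*(a) Every feasible set is admissible. Every admissible set can be split into two feasible sets in polynomial time.*

*(b) Given a value for each group, an admissible set of maximum total value can be found with $2^{O(\log^4I)}$ arithmetic operations.*

*(c) A partition of all groups into $R$ admissible sets, if one exists, can be found in time $2^{O(R\log^4I)}$.*

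*Proof.* Let $k=\lceil\log G\rceil+1$ and $\delta=1/(2k)$. *Rounding* leaves 0 unchanged and raises a number $x\ge1$ to the nearest integer power of $1+\delta$ that is at least $x$.

A *block* is a subset of $\{1,\dots,G\}$ of the form $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$. The *profile* of a set $S$ on a block is a function on $\{s_1,\dots,s_G\}$, defined recursively. On a block $\{h\}$ it is the rounded function $d_h$ if $h\in S$, and zero otherwise. On a larger block it is the rounded sum of the profiles on the two halves.

At most $k$ roundings are nested, and $(1+\delta)^k<2$. So a profile lies between the total residual of the groups of $S$ in the block and twice this total. Profiles are nonincreasing and take values in a fixed set of $O(\log^2I)$ numbers. Hence there are $2^{O(\log^3I)}$ possible profiles.

The *sketch* of $S$ at position $g$ is the list of its profiles on the maximal blocks contained in $\{1,\dots,g\}$. There are at most $k$ such blocks, so there are $2^{O(\log^4I)}$ sketches. The sketch at $g$ is determined by the sketch at $g-1$ and by whether $g\in S$. One appends the block $\{g\}$ and merges blocks of equal size, as in a binary counter.

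Let $L'(S,g)$ be the sum of the profiles in the sketch at $g-1$, evaluated at $s_g$. Then $L(S,g)\le L'(S,g)\le2L(S,g)$. Call $S$ *admissible* if $L'(S,g)<2c_g$ for all $g\in S$.

By (1), feasible sets are admissible. Given an admissible set $S$, put its groups in order on the less loaded of two racks. Group $g$ meets a load of at most $L(S,g)/2<c_g$, which proves (a).

Admissible sets correspond to paths in a layered graph whose nodes are sketches and whose arcs skip or take the next group. Part (b) is a longest path problem in this graph. Part (c) is a reachability problem on $R$-tuples of sketches, where exactly one component takes each group. □

**Theorem 3.** *A deterministic algorithm finds, in time $2^{O(\log^6I)}$, a solution of SB with at most $(4\ln\kappa+7)\,\mathrm{OPT}$ racks. In particular, its performance ratio is $O(\log\log C)$.*

*Proof.* Let $R_0=\lceil\kappa(1+7\ln G)\rceil=O(\log^2I)$. Apply Lemma 6(c) for $R=1,\dots,R_0$. If some attempt succeeds, the first successful $R$ is at most OPT, and Lemma 6(a) gives a solution with at most $2\,\mathrm{OPT}$ racks. From now on we may assume that $\mathrm{OPT}>R_0$.

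The algorithm proceeds in rounds. Let $S$ be the set of groups not yet packed, and put
$$Z_g=\prod_{h\in S}\Bigl(1+\frac{b_{hg}}6\Bigr),\qquad \Phi=\frac1G\sum_{g=1}^GZ_g\ge1 .$$
Since $b/7\le\ln(1+b/6)\le b/6$ for $b\in[0,1]$,
$$6\ln Z_g\le Y(S,g)\le7\ln Z_g. \tag{4}$$
Initially $\ln\Phi\le\mathrm{OPT}/2$, by (4) and Lemma 1(a).

In a round, give each $h\in S$ the value $\sum_gZ_gb_{hg}$, and give the packed groups the value 0. Find an admissible set $A$ of maximum value, and pack $A\cap S$ on two new racks.

The racks of an optimal solution are admissible and contain all groups. Together with (4) and the convexity of $z\ln z$, this gives
$$\sum_gZ_g\,Y(A\cap S,g)\ \ge\ \frac1{\mathrm{OPT}}\sum_gZ_g\,Y(S,g)\ \ge\ \frac{6G\,\Phi\ln\Phi}{\mathrm{OPT}}. \tag{5}$$
By Lemmas 6(a) and 1(a), $y=Y(A\cap S,g)<6$. Removing $A$ from $S$ therefore multiplies $Z_g$ by at most $1/(1+y/6)\le1-y/12$. By (5), the new potential $\Phi'$ satisfies
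$$\Phi'\le\Phi\Bigl(1-\frac{\ln\Phi}{2\,\mathrm{OPT}}\Bigr),\qquad\text{and so}\qquad\ln\Phi'\le\Bigl(1-\frac1{2\,\mathrm{OPT}}\Bigr)\ln\Phi .$$

After $t=\lceil2\,\mathrm{OPT}\ln\kappa\rceil$ rounds we have $\ln\Phi\le\mathrm{OPT}/(2\kappa)$. As $Z_g\le G\Phi$, inequality (4) yields $Y(S,g)\le3.5\,\mathrm{OPT}/\kappa+7\ln G$ for all $g$. By Lemma 1(b), Level First Fit packs the remaining groups on at most $3.5\,\mathrm{OPT}+R_0\le4.5\,\mathrm{OPT}$ racks. The total is at most
$$2t+4.5\,\mathrm{OPT}\le(4\ln\kappa+7)\,\mathrm{OPT}.$$
Since OPT is unknown, the algorithm tries every number of rounds from 0 to $\lceil2G\ln\kappa\rceil$ and returns the best solution. All values are rational numbers of polynomial length. □

The upper bounds depend only on the number of levels. This gives a special case of the kind requested in [5].

**Corollary 2.** *Let $0<\varepsilon<1$, and let every group of an instance of SB have at most $(1-\varepsilon)C$ items. Then Level First Fit uses at most $(3\log(1/\varepsilon)+6)\,\mathrm{OPT}$ racks.*

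*Proof.* All thresholds lie in $(\varepsilon C,C]$, so $\kappa\le\log(1/\varepsilon)+2$. Apply Theorem 1. □

Two further criteria of [5] require all items to be packed. They are the number of bins used and the *allocation rate*, which is the peak total demand divided by the capacity of the bins or racks used.

**Corollary 3.** *With one item per bin, Theorems 2 and 3 hold for these criteria, with $\beta$ halved and the ratio of Theorem 3 doubled.*

*Proof.* The allocation rate is inversely proportional to the number of bins or racks, so it suffices to consider bins. A rack needs as many bins as its peak load. In an instance given by a script, each used rack needs more than $C/2$ and at most $C$ bins. This transfers Theorem 2.

For Theorem 3, note that if one rack suffices, then using one rack is optimal. Otherwise take a solution with the fewest bins, and merge racks as long as two of them have peak loads with sum at most $C$. Merging does not add bins. It ends with $R\ge\mathrm{OPT}\ge2$ racks, any two of which use more than $C$ bins together. So the optimal number of bins exceeds $C\cdot\mathrm{OPT}/2$. □

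## 4 Conclusions

We have shown that cluster constraints prevent constant ratios even when the items are identical and every group arrives at once. With unknown deletion times, the online ratio is $\Theta(\log C)$. Assuming NP $\not\subseteq$ QP, the best ratio achievable in quasi-polynomial time is $\Theta(\log\log C)$. The constants have not been optimized.

Two questions remain open. For polynomial-time algorithms and items listed one by one, our results place the best ratio only between $\Omega(\log\log C)$, under the same assumption, and $O(\log C)$. Also, the proof of Theorem 1 hides the deletion times from the algorithm, and we do not know the competitive ratio when they are announced on arrival.
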